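# Infinitely many phase transitions in the detection of partially aligned changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang and Gao (2024) found the detection boundary for a change in mean that $s$ rows of a $p\times n$ matrix undergo at one common time. We determine how far the assumption of a common time can be relaxed. The noise is independent standard Gaussian, each non-null row changes once, and these rows form $K$ groups of arbitrary sizes, each with its own unknown changepoint. We give a single formula for the critical signal strength, in terms of the number of $r$-tuples of rows that change together. For changes of either sign, it is correct up to a constant factor for all $n$, $p$ and group sizes. Its constant is exact whenever the formula tends to infinity. One test attains it without knowing the group sizes. When $\log\log n\sim a\log p$, $s=p^{1-\beta+o(1)}$ with $3/4<\beta<1$, and the groups have equal size, the boundary passes through infinitely many phases as $K$ varies.

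## 1 Introduction

Tests for a changepoint in many sequences draw their power from adding up the evidence of sequences that change at the same time. In applications, the changes are often only partly simultaneous:

1. *Genetics.* A cohort may carry many rare copy number variants, each shared by a handful of individuals (Jeng et al., 2013). No single variant need be visible on its own.
2. *Sensor arrays.* A disturbance can reach different sensors after different delays (Fisch et al., 2019).

We observe a mean matrix $\theta\in\mathbb R^{p\times n}$ in independent standard Gaussian noise. Informally, the hypotheses are

$$
\begin{aligned}
H_0&:\ \text{no row of }\theta\text{ changes},\\
H_1&:\ \text{for }k=1,\dots,K,\text{ a group of }m_k\text{ rows changes at time }t_k\text{ with strength at least }\rho .
\end{aligned}
$$

The groups are disjoint, and neither they nor the times are known. Let $s=\sum_km_k$. The case $K=1$ is the problem of Xiang and Gao (2024), and $K=s$ assumes no alignment at all.

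Our results are expressed through the function

$$
I(D,S):=\begin{cases}D-2S,&4S\ge D,\\[2pt] 2(\sqrt D-\sqrt S)^2,&4S<D,\end{cases}\qquad D,S\ge0. \tag{1}
$$

Suppose that $\log\log n\sim a\log p$ and $s\sim p^{1-\beta}$, with $a>0$ and $1/2<\beta<1$. For $K=1$, Xiang and Gao showed that the critical value of $\rho^2$ is $I(1,1-\beta)\log p$. This is the Ingster–Donoho–Jin boundary. It has two phases and does not involve $n$. We show that with $K=p^{\kappa+o(1)}$ equal groups, $0\le\kappa<1-\beta$, the critical value is

$$
\inf_{r=1,2,\dots} I\Big(1+\frac ar,\ 1-\beta-\kappa+\frac\kappa r\Big)\log p. \tag{2}
$$

In particular, the aligned boundary remains valid if and only if $K=p^{o(1)}$.

The term $r=1$ in (2) corresponds to ignoring alignment, and the limit $r\to\infty$ to searching for one group. One might expect the better of these two strategies to be optimal. This is false. For every $a>0$ and $\beta\in(3/4,1)$, each sufficiently large integer $r$ is the unique minimizer on some interval of values of $\kappa$. In that phase, detection is governed by coincidences of $r$ large contrasts at one location.

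Formula (2) is a special case of Theorem 2.1, which allows arbitrary group sizes and needs no relation between $n$ and $p$. That theorem gives the exact constant when the critical signal strength diverges. When the critical strength stays bounded, it gives only the order.

### 1.1 Related literature in changepoint detection

Liu et al. (2021) found the minimax rate for one aligned sparse change. Sharp boundaries were obtained by Chan and Walther (2015) for aligned segments, by Hu et al. (2023) for multiple changepoints, and by Xiang and Gao (2024) for one changepoint. In these works, and in Pilliat et al. (2023), the signal condition concerns an individual change or segment. Here the question is when many changes, each undetectable alone, can be detected jointly. Fisch et al. (2019) give an algorithm that allows lags between sequences. To our knowledge, no sharp boundary was previously known for a growing number of groups.

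#### Organization of the paper

Section 2 contains the main theorems. Section 3 compares them with earlier boundaries and treats short segments, for which (2) appears when $n$ is polynomial in $p$. Section 4 describes the test and the prior. The proofs are in Appendices A and B.

#### Notation

We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector, and $X_{j:}$ for row $j$ of $X$. The variable $Z$ is standard normal, with distribution function $\Phi=1-\bar\Phi$. Constants implied by $\asymp$ and $\lesssim$ are absolute. The norm of a matrix is its operator norm.

## 2 Main results

Let $n\ge2$ and $X=\theta+E\in\mathbb R^{p\times n}$, where $E$ has independent $N(0,1)$ entries. For $t\in[n-1]$, let $v_t$ be the unit vector, orthogonal to $\mathbf 1$, such that

$$
\langle x,v_t\rangle=\sqrt{\tfrac{t(n-t)}n}\,\big(\bar x_{1:t}-\bar x_{t+1:n}\big).
$$

The null space $\Theta_0$ consists of the matrices with constant rows.

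### 2.1 Arbitrary group sizes

Let $\mathbf m=(m_1,\dots,m_K)$ be positive integers with sum $s\le p$. We say that $\theta\in\Theta_1(p,n,\rho,\mathbf m)$ if there are disjoint sets $\mathcal S_k\subseteq[p]$ with $|\mathcal S_k|=m_k$, and times $t_k\in[n-1]$, not necessarily distinct, such that

$$
\theta_{j:}=c_j\mathbf 1+\delta_jv_{t_k},\qquad c_j\in\mathbb R,\quad|\delta_j|\ge\rho\qquad(j\in\mathcal S_k),
$$

and all other rows are constant. This is the normalization of Xiang and Gao. (Their displayed definition allows at most $s$ non-null rows, but their proofs use at least $s$, and we read it that way.) The minimax testing error is

$$
\mathcal R(p,n,\rho,\mathbf m):=\inf_\psi\Big[\sup_{\theta\in\Theta_0}\mathbb E_\theta\psi+\sup_{\theta\in\Theta_1(p,n,\rho,\mathbf m)}\mathbb E_\theta(1-\psi)\Big].
$$

Put $M:=\log(2n)$, the effective number of locations. For $1\le r\le\max_km_k$, define

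$$
A_r:=\sum_k\binom{m_k}r,\qquad S_r:=\frac1r\log A_r,\qquad D_r:=\frac1r\log\Big(M\binom pr\Big).
$$

Finally, define $\Gamma\in\mathbb R$ and $\rho^*>0$ by

$$
\Gamma:=\min_rI(D_r,S_r),\qquad\cosh(\rho^{*2})=1+e^\Gamma. \tag{3}
$$

Thus $\rho^{*2}\sim\Gamma$ as $\Gamma\to\infty$, and $\rho^{*2}\sim\sqrt2\,e^{\Gamma/2}$ as $\Gamma\to-\infty$.

**Theorem 2.1.** *For $\alpha,\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that the following hold for all $p$, $n$ and $\mathbf m$.*

1. *(Lower Bound) $\mathcal R(p,n,\rho,\mathbf m)\ge1-\alpha$ if $\rho\le\rho^*/C$, or if $\rho^*\ge C$ and $\rho\le(1-\eta)\rho^*$.*
2. *(Upper Bound) $\mathcal R(p,n,\rho,\mathbf m)\le\alpha$ if $\rho\ge C\rho^*$, or if $\rho^*\ge C$ and $\rho\ge(1+\eta)\rho^*$. This is achieved by a test that depends only on $p,n,\alpha,\eta$.*

**Remark 2.1.** The upper bound still holds if the rows outside the groups are arbitrary. The lower bound with constant $1-\eta$ uses only $\delta_j>0$. Hence, when $\rho^*\to\infty$, the one-sided problem has the same boundary.

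### 2.2 At most $K$ distinct changepoints

Let $s=Km$ with $m$ an integer. Write $\mathcal R(p,n,\rho,s,K)$ for the minimax error against the alternative that $s$ rows change, with strength at least $\rho$, at no more than $K$ distinct times.

The map $x\mapsto\binom xr$ is convex on the nonnegative integers, so every such configuration has $A_r\ge K\binom mr$. Equal groups therefore maximize $\rho^*$. Since the test does not depend on $\mathbf m$, Theorem 2.1 holds for $\mathcal R(p,n,\rho,s,K)$, with $\rho^*$ computed from $A_r=K\binom mr$.

Consider the regime

$$
\log\log n\sim a\log p,\qquad K=p^{\kappa+o(1)},\qquad m=p^{\sigma+o(1)},\qquad m\to m_\infty\in\mathbb N\cup\{\infty\}, \tag{4}
$$

where $p\to\infty$, $a>0$, $\kappa,\sigma\ge0$ and $\kappa+\sigma=1-\beta$. Put

$$
Q^*:=\inf_{r\in\mathbb N,\ r\le m_\infty}I\Big(1+\frac ar,\ \sigma+\frac\kappa r\Big).
$$

**Theorem 2.2.** *Assume (4) and $Q^*>0$, and let $\rho^2=Q\log p$ for a fixed $Q>0$.*

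1. *(Lower Bound) If $Q<Q^*$, then $\mathcal R(p,n,\rho,s,K)\to1$.*
2. *(Upper Bound) If $Q>Q^*$, then $\mathcal R(p,n,\rho,s,K)\to0$.*

The minimizing order can be found explicitly.

**Proposition 2.3.** *Let $m_\infty=\infty$.*

1. *If $\kappa\ge a/2$, then $Q^*=I(1+a,1-\beta)$, the value for $s$ unaligned rows.*
2. *If $\kappa\le a\min(\sqrt\sigma,1/2)$, then $Q^*=I(1,\sigma)$, the value for a single group of $m$ rows.*
3. *If $a\sqrt\sigma<\kappa<a/2$, the infimum is attained at $\max(1,\lfloor r^*\rfloor)$ or $\lceil r^*\rceil$, where*
$$
r^*=\frac{a\kappa(a-\kappa)}{\kappa^2-a^2\sigma}.
$$
*If $r^*$ is an integer, it is the unique minimizer. If $r^*\ge2$, then $Q^*$ is strictly below both $I(1+a,1-\beta)$ and $I(1,\sigma)$.*

Fix $a>0$ and $\beta\in(3/4,1)$, and let $\kappa_0$ solve $\kappa_0=a\sqrt{1-\beta-\kappa_0}$. Then $0<\kappa_0<\min(a/2,1-\beta)$. As $\kappa\downarrow\kappa_0$, the order $r^*$ tends continuously to infinity. Every sufficiently large integer is therefore the unique minimizer on an interval of $\kappa$, and these phases accumulate at $\kappa_0$.

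**Example.** Let $\log n=p^{2+o(1)}$, and take about $\sqrt p$ groups of about $\log p$ rows each. Then $(a,\kappa,\sigma)=(2,\tfrac12,0)$ and $r^*=6$. The critical value of $\rho^2/\log p$ is $3/2$. A single group would require $2$. The same number of rows without alignment would require $7-2\sqrt6\approx2.10$.

## 3 Connections to related works

### 3.1 Related literature in sparse signal detection

The function (1) is the homogeneous form of the boundary of Ingster (1997) and Donoho and Jin (2004), for $e^S$ signals among $e^D$ coordinates. Formula (3) applies that boundary to $r$-tuples and then optimizes over $r$.

Our lower bound concerns a planted union of disjoint stars with Gaussian weights, a problem of the kind introduced by Addario-Berry et al. (2010). Butucea and Ingster (2013) found sharp constants for one balanced submatrix, and Knight and Chhor (2026) found rates for one submatrix of any shape. For several planted blocks, Dadon et al. (2024) give rates up to logarithms, and arXiv:2612.47594 gives adaptive rates under conditions on the block shapes. The constant-factor part of Theorem 2.1 is close in spirit to these results. Our main additions are the exact constant and the phases it reveals.

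In unweighted random graphs, Yu et al. (2024) show that star counts are optimal among constant-degree polynomial tests. Elimelech and Huleihel (2025) treat arbitrary planted subgraphs, and Narang et al. (2026) analyze the critical window for one planted star.

### 3.2 Connection to Xiang and Gao (2024)

Let $1/2<\beta<1$ in (4). If $\kappa=0$, then $Q^*=I(1,1-\beta)$, which is their boundary. If $\kappa>0$, separating $r=1$ from $r\ge2$ gives

$$
Q^*\ge\min\{I(1+a,1-\beta),\ I(1,1-\beta-\kappa/2)\}>I(1,1-\beta).
$$

So no test can extend their boundary to polynomially many changepoint locations.

They also observe that the boundary jumps from $2\log p$ to $2(1+a)\log p$ at $\beta=1$. For $K=1$ and fixed $s$, Theorem 2.2 gives the intermediate values $2(1+a/s)\log p$.

In their main regime, additional groups give no first-order gain.

**Corollary 3.1.** *Consider $K$ groups of size $m$, where $\log\log\log n\sim a\log p$ and $m=p^{1-\beta'+o(1)}$, with $a>0$ and $\beta'\in(0,1)$. For any $K\le p/m$,*

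$$
\rho^{*2}=\begin{cases}p^{(a-1+2\beta')/2+o(1)},&a<1-2\beta',\\ (1+o(1))\,I(1-a,\,1-a-\beta')\log p,&1-2\beta'<a<1-\beta',\\ (2+o(1))\,m^{-1}\log\log n,&a>1-\beta'.\end{cases}
$$

This agrees with their two-sided formula, evaluated at the sparsity of one group. The last case also has an exact constant, analogous to one found by Hu et al. (2023) for multiple changepoints.

### 3.3 Connection to the non-asymptotic rate of Liu et al. (2021)

**Corollary 3.2.** *For $K$ groups of size $m$, put $H:=\log\big(1+K^{-2}\log(2n)\big)$. Then*

$$
\rho^{*2}\asymp\log\Big(1+\frac{\sqrt{pH}}m\Big)+\frac Hm .
$$

For $K=1$ this is the rate of Liu et al. divided by $s$. For $K=s$ it is of order $\log(1+\sqrt{p\log(2n)}/s)$. In the dense regime, removing alignment thus raises the required total energy $s\rho^2$ from $\sqrt{p\log\log n}$ to $\sqrt{p\log n}$.

### 3.4 Connection to Chan and Walther (2015)

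Suppose instead that the rows of each group are shifted on a common segment. Formally, replace the vectors $v_t$ in the definition of $\Theta_1$ by the unit vectors $v_J\propto\mathbf 1_J-(|J|/n)\mathbf 1$, where $J$ ranges over the nonempty proper subintervals of $[n]$. Call the resulting minimax error $\mathcal R_{\rm seg}$.

**Theorem 3.3.** *Compute $\Gamma$ with $M=n$. Suppose $n\to\infty$ and $\Gamma/\log\log n\to\infty$, and fix $\eta\in(0,1)$.*

1. *(Lower Bound) If $\rho\le(1-\eta)\sqrt\Gamma$, then $\mathcal R_{\rm seg}\to1$.*
2. *(Upper Bound) If $\rho\ge(1+\eta)\sqrt\Gamma$, then $\mathcal R_{\rm seg}\to0$.*

*In particular, Theorem 2.2 holds for segments when the first condition in (4) is replaced by $\log n\sim a\log p$.*

The lower bound of Chan and Walther uses a single segment. Proposition 2.3 shows that polynomially many segments, on disjoint groups of rows, can be strictly easier to detect than one. It also shows that the infinitely many phases occur already at polynomial sample sizes.

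## 4 Overview of calculations

### 4.1 Upper bound

We begin with a heuristic for (3). Count the $r$-tuples of rows whose contrasts at one location all exceed a threshold $u$. Under the null, there are about $e^{r(D_r-u^2/2)}$ of them. The signal adds about $e^{r(S_r-(u-\rho)^2/2)}$. Detection needs the second number to exceed both $1$ and the square root of the first. The smallest $\rho^2$ for which some $u$ achieves this is $I(D_r,S_r)$, when that value is positive.

The actual test has two levels. Let $w_1,\dots,w_N$ be unit vectors orthogonal to $\mathbf 1$, whose Gram matrix has norm at most $\Lambda$. They will be the contrasts on a fine geometric grid, as in Liu et al. (2021) and Xiang and Gao (2024). For integers $u\ge1$, put $q_u=2\bar\Phi(u)$ and

$$
B_k(u):=\#\{j:|\langle X_{j:},w_k\rangle|>u\}.
$$

Let $P_k(u)$ be the binomial $p$-value of this count, that is, $\mathbb P(\mathrm{Bin}(p,q_u)\ge h)$ evaluated at $h=B_k(u)$. Define

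$$
T_{u,0}:=\sum_kB_k(u),\qquad T_{u,i}:=\#\{k:P_k(u)\le e^{-i}\}\quad(i=1,2,\dots).
$$

Their null means $\bar T_{u,i}$ satisfy $\bar T_{u,0}=Npq_u$ and $\bar T_{u,i}\le Ne^{-i}$ for $i\ge1$. With $\omega:=\sqrt{10\Lambda/\alpha}$, the test is

$$
\psi:=\mathbf 1\Big\{T_{u,i}>\bar T_{u,i}+\omega u(i+1)\sqrt{\bar T_{u,i}}\ \text{ for some }u\ge1,\ i\ge0\Big\}. \tag{5}
$$

This applies Higher Criticism across locations to $p$-values of Berk–Jones type. It takes the place of the maximum over locations in the aligned test.

### 4.2 Lower bound

We first show that the changepoint data can be simulated from a matrix with independent entries and order $M$ columns, at an arbitrarily small cost in signal strength. This removes the dependence between locations.

We then plant the groups in random rows and columns. Following the truncation idea of Butucea and Ingster (2013), we discard outcomes in which some planted $r$-tuple has unusually large noise. Expanding the second moment over common subpatterns, as is done for planted subgraphs, leaves one term for each $r$. Below the boundary these terms decay geometrically.

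## A Proofs

**Organization of the proofs.** Propositions A.1 and A.2 are stated so as to cover both changepoints and segments. In them, the $v_t$ may be replaced by any family $\mathcal V$ of unit vectors orthogonal to $\mathbf 1$, and $M\ge1$ in (3) is arbitrary. The formula for $D_r$ is used for all $r\le p$. Throughout,

$$
f(x,z):=x^2-\tfrac12(x-z)_+^2,\qquad x,z\ge0.
$$

### A.1 Lower Bound for Theorem 2.1

**Proposition A.1.** *Suppose $\mathcal V$ contains $N$ vectors whose Gram matrix has norm at most $\Lambda$, where $c_0M\le N\le M$. Put $\mu=\sqrt\Lambda\,\rho$. There is $A=A(\alpha,\eta,c_0)$ such that $\mathcal R\ge1-\alpha$ in each of the following cases:*

*(a) $\Gamma\ge A$ and $\mu\le(1-\eta)\sqrt\Gamma$;*

*(b) $\mu\le\rho^*/A$.*

*Proof.* **Step 1: independent columns.** Let $V\in\mathbb R^{n\times N}$ have the given vectors as columns. Let $Y\in\mathbb R^{p\times N}$ have mean $U$ and independent standard Gaussian noise. With an independent standard Gaussian matrix $E'$, set

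$$
X=\Lambda^{-1/2}YV^\top+E'(I_n-VV^\top/\Lambda)^{1/2}.
$$

Then $X$ has independent unit-variance Gaussian entries and mean $\Lambda^{-1/2}UV^\top$.

This mean is zero when $U=0$. It belongs to $\Theta_1$ when each group is assigned a column, $U$ has entries $\pm\mu$ in that column on the rows of the group, and $U$ vanishes elsewhere. For any prior on such $U$, we therefore have $\mathcal R\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$, where $\mathbb P_0$ and $\mathbb P_1$ are the null and mixture laws of $Y$.

**Step 2: the pattern.** There may be more groups than columns. Give each of the $\lfloor N/2\rfloor$ largest groups its own column, or all groups if there are fewer. Place the other groups one at a time in the least filled of the remaining $\lceil N/2\rceil$ columns. Each of these groups has at most $2s/N$ rows, so each of these columns ends with at most $4s/N$ rows.

Let $G_0\subseteq[p]\times[N]$ be the resulting set of entries. It has at most one entry in each row. Call a set of $r\ge1$ entries in one column an *$r$-star*. The number $A'_r$ of $r$-stars in $G_0$ satisfies

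$$
A_r'\le A_r+N\Big(\frac{4es}{Nr}\Big)^r,
$$

where $A_r=0$ for $r>\max_km_k$. Below, $r$ ranges over the values with $A_r'\ge1$.

Put $C_1=\log(8e/c_0)$. We claim that there are $\tilde D_r,\tilde S_r\ge0$ with

$$
I(\tilde D_r,\tilde S_r)\ge\Gamma,\qquad\tfrac1r\log A_r'\le\tilde S_r+C_1,\qquad D_r\ge\tilde D_r-C_1. \tag{6}
$$

If $A_r\ge A_r'/2$, take $(D_r,S_r)$. Otherwise, use $D_r\ge r^{-1}\log M+\log(p/r)$ and $D_1-S_1=\log(Mp/s)$ to get

$$
0\le\tfrac1r\log A_r'\le D_r-(D_1-S_1)+C_1.
$$

Let $y=\min(D_1-D_r,S_1)\ge0$ and $(\tilde D_r,\tilde S_r)=(D_1-y,S_1-y)$. For either value of the minimum, the last display gives the second and third inequalities in (6). Lemma B.1(1) gives $I(\tilde D_r,\tilde S_r)\ge I(D_1,S_1)\ge\Gamma$.

**Step 3: overlaps.** Let $G$ and $G'$ be independent images of $G_0$ under uniform permutations of the rows and the columns. Given weights $g_r\ge0$, put $g(F)=\prod_ig_{r_i}$ if the nonempty columns of $F$ have sizes $r_1,\dots,r_l$, and put $g(\varnothing)=1$.

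Fix $F\subseteq G$. Its entries lie in $R=\sum_ir_i$ distinct rows. The inverse permutations defining $G'$ send the columns and rows of $F$ to uniform ordered tuples of distinct indices. At most $\prod_ir_i!\,A'_{r_i}$ of the outcomes place $F$ inside $G_0$. Falling factorials satisfy $(x)_l\ge(x!)^{l/x}\ge(x/e)^l$ for $l\le x$, so

$$
\mathbb P(F\subseteq G')\le\frac{\prod_ir_i!\,A'_{r_i}}{(N)_l\,(p)_R}\le\prod_i\frac{e^{r_i+1}A'_{r_i}}{N\binom p{r_i}}.
$$

Each $F$ is determined by its set of nonempty columns, which are stars of $G$. Sum over all sets of stars of $G$, and use $1+x\le e^x$ and (6). This gives

$$
\mathbb E\sum_{F\subseteq G\cap G'}g(F)\le\exp\Big(\sum_r\frac{e^{r+1}g_rA_r'^2}{N\binom pr}\Big)\le\exp\Big(\sum_rg_r\,e^{r(2\tilde S_r-\tilde D_r+C_2)}\Big), \tag{7}
$$

where $C_2$ depends only on $c_0$.

**Step 4: case (a).** Let $U=\mu\mathbf 1_G$, $\tau=\sqrt\Gamma$ and $z_r=\sqrt{2\tilde S_r}+\eta\tau/4$. Let $\Omega_G$ be the event that, for all $r$, the entries of $Y$ in every $r$-star of $G$ sum to at most $r(\mu+z_r)$. By a union bound and (6),

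$$
\epsilon_0:=\mathbb P_G(\Omega_G^c)\le\sum_rA_r'e^{-rz_r^2/2}\le\sum_{r\ge1}e^{r(C_1-\eta^2\tau^2/32)}.
$$

Let $L_G=\prod_{(j,k)\in G}e^{\mu Y_{jk}-\mu^2/2}$, and let $\tilde L$ be the average of $L_G\mathbf 1_{\Omega_G}$ over $G$. In $\mathbb E_0[L_GL_{G'}\mathbf 1_{\Omega_G\cap\Omega_{G'}}]$, keep only the constraint for each nonempty column of $G\cap G'$. The expectation then factorizes. Entries outside $G\cap G'$ contribute $1$, and a column of $G\cap G'$ of size $r$ contributes

$$
e^{r\mu^2}\Phi\big(\sqrt r(z_r-\mu)\big)\le e^{rf(\mu,z_r)}=:g_r.
$$

Hence $\mathbb E_0\tilde L^2\le\mathbb E\,g(G\cap G')$, which is at most the left side of (7).

We have $\partial_xf\ge x$ and $0\le\partial_zf\le x$. Together with Lemma B.1(3), this gives

$$
f(\mu,z_r)\le f\big(\tau,\sqrt{2\tilde S_r}\big)-\frac{\tau^2-\mu^2}2+\frac{\eta\tau^2}4\le\tilde D_r-2\tilde S_r-\frac{\eta\tau^2}4.
$$

Therefore $\mathbb E_0\tilde L^2\le\exp\big(\sum_{r\ge1}e^{r(C_2-\eta\tau^2/4)}\big)$. Since $\mathbb E_0\tilde L=1-\epsilon_0$,

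$$
2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\epsilon_0+\big(\mathbb E_0\tilde L^2-1+2\epsilon_0\big)^{1/2}.
$$

This is at most $2\alpha$ once $\tau^2\ge A$ and $A$ is large.

**Step 5: case (b).** Give the entries of $\mu\mathbf 1_G$ independent uniform signs. The second moment of the likelihood ratio is $\mathbb E\cosh(\mu^2)^{|G\cap G'|}$. This equals the left side of (7) with $g_r=(\cosh\mu^2-1)^r$.

The number $y=\cosh(\rho^{*2}/2)-1$ satisfies $2y(y+2)=e^\Gamma$. By (6) and Lemma B.1(2),

$$
y\le\min(e^\Gamma,e^{\Gamma/2})\le e^{\tilde D_r-2\tilde S_r}.
$$

For $A^2\ge2$, convexity gives $\cosh\mu^2-1\le2y/A^2$. So the second moment is at most $\exp\big(\sum_{r\ge1}(2e^{C_2}/A^2)^r\big)$, which tends to $1$ as $A\to\infty$. ∎

*Proof of Theorem 2.1(1).* In Lemma B.2, choose $\zeta$ so large that $\Lambda=\coth(\zeta/4)$ satisfies $\sqrt\Lambda(1-\eta)\le1-\eta/2$. Keep $N=\min(|\mathcal T_\zeta|,\lfloor M\rfloor)$ grid points, so that $c_0$ depends only on $\eta$. Case (b) gives the first assertion.

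If $\rho^*$ is large, then $\Gamma\ge\rho^{*2}-\log4$. Hence $\rho\le(1-\eta)\rho^*$ implies $\mu\le(1-\eta/4)\sqrt\Gamma$. Case (a), with $\eta/4$ in place of $\eta$, gives the second assertion. ∎

### A.2 Upper Bound for Theorem 2.1

**Proposition A.2.** *Let $N\le C_0M$ in (5). The Type I error is at most $\alpha/2$. Suppose each group can be assigned a vector $w_k$ such that $|\langle\theta_{j:},w_k\rangle|\ge\mu$ for all its rows. There is $A=A(\alpha,\eta,C_0)$ such that the Type II error is at most $\alpha/2$ in each of the following cases:*

*(a) $\mu\ge(1+\eta)\tau$ for some $\tau>0$ with $\tau^2\ge\max\{\Gamma,A\log(2\Lambda)\}$;*

*(b) $\min(\mu^2,1)\ge A\Lambda^{3/2}e^{\Gamma/2}$.*

#### Type I error

Each summand of $T_{u,i}$ has variance at most its mean. By Lemma B.3, for every $\theta$,

$$
\mathrm{Var}_\theta\,T_{u,i}\le\Lambda\,\mathbb E_\theta T_{u,i}. \tag{8}
$$

Chebyshev's inequality bounds the Type I error by $\Lambda\omega^{-2}\sum_{u,i}u^{-2}(i+1)^{-2}\le\alpha/2$. Statistics with $\bar T_{u,i}=0$ vanish almost surely and contribute nothing.

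#### Type II error

Let $\Delta=\mathbb E_\theta T_{u,i}-\bar T_{u,i}$. It suffices to find $(u,i)$ such that

$$
\Delta\ge2\omega^3u(i+1)\sqrt{\bar T_{u,i}} \tag{9}
$$

and

$$
\Delta\ge\omega^2,\qquad\text{or}\qquad i\ge1\ \text{ and }\ \max_k\mathbb P_\theta\big(P_k(u)\le e^{-i}\big)\ge1-\alpha/2. \tag{10}
$$

Indeed, suppose $\Delta\ge\omega^2$. Acceptance forces $T_{u,i}\le\mathbb E_\theta T_{u,i}-\Delta/2$. By (8) and (9), this has probability at most $4\Lambda(\bar T_{u,i}+\Delta)/\Delta^2\le5\Lambda/\omega^2=\alpha/2$. If instead $\Delta<\omega^2$, then (9) shows that the threshold in (5) is below $1$. One $p$-value at most $e^{-i}$ then causes rejection.

Merging groups assigned to the same $w_k$ can only increase $A_r$. From now on, let $m_k\ge0$ be the number of rows assigned to $w_k$, so that $\sum_k\binom{m_k}r\ge e^{rS_r}$. For a fixed $u$, put

$$
q=q_u,\qquad q'=\mathbb P(|Z+\mu|>u),\qquad d=q'-q.
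$$

Every row exceeds the threshold with probability at least $q$, and the assigned rows do so with probability at least $q'$. So $B_k(u)$ stochastically dominates $|\mathcal U\cup\mathcal U'|$, where

- $\mathcal U$ contains each of the $p$ rows independently with probability $q$;
- $\mathcal U'$ contains each of the $m_k$ assigned rows independently with probability $d/(1-q)\ge d$, and is independent of $\mathcal U$.

In particular, every $k$ contributes a nonnegative amount to $\Delta$.

**Lemma A.3.** *There is $A_0=A_0(\alpha,C_0)$ with the following property. Suppose that, for some $r$ and $u$,*

$$
d\,e^{S_r}\ge W\max\big\{1,\sqrt{q\,e^{D_r}}\big\},\qquad W\ge A_0(\omega u)^3. \tag{11}
$$

*Then (9) and (10) hold for some $i$.*

*Proof.* Here $c\in(0,1]$ denotes constants that depend only on $\alpha$ and $C_0$. We take $A_0$ large enough that $cW\ge1$ for each of them. Put

$$
\lambda=pq,\qquad b=\max(r,\sqrt{\lambda r}),\qquad\xi=\min(1,\lambda/r)^r,\qquad y_k=\frac{m_kd}b\,\mathbf 1\{m_k\ge r\}.
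$$

Raise (11) to the power $r$, and use $\binom mr\le(em/r)^r$ and $\binom pr\ge(p/r)^r$. This gives

$$
\sum_ky_k^r\ge(cW)^r\max\big\{(r/b)^r,\sqrt{N\xi}\big\}. \tag{12}
$$

Since $r\le p$, we also have $\log(1/\xi)\le r\log(1/q)\lesssim ru^2$. Let $l_0=\lceil8/\alpha\rceil$, and call $k$ *heavy* if $y_k\ge2l_0$ and *light* otherwise.

**Case 1: heavy indices carry at least half of the sum in (12).** Let $n_l=\#\{k:2l\le y_k<2l+2\}$. Since $\sum_{l\ge8}l^{-2}<1/2$, some integer $l\ge l_0$ has $n_l(4l)^r\ge l^{-2}\sum_ky_k^r$. Thus

$$
n_l\ge1,\qquad n_l\ge(cW)^rl^{-3r}\sqrt{N\xi}.
$$

We next check that

$$
\mathbb P\big(\mathrm{Bin}(p,q)\ge\lambda+lb\big)\le\xi e^{-lr}.
$$

If $\lambda\ge r$, then $b\le\lambda$, and Bernstein's inequality gives the bound $\exp(-l^2r/(2+2l/3))\le e^{-lr}$. If $\lambda<r$, the probability is at most $(e\lambda/(lr))^{lr}\le\xi e^{-lr}$, because $l\ge e^2$.

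Take $i=\lfloor lr+\log(1/\xi)\rfloor\ge8$. Then $B_k(u)\ge\lambda+lb$ implies $P_k(u)\le e^{-i}$. Also $\bar T_{u,i}\le N\xi e^{1-lr}$ and $i+1\lesssim lru^2$.

If $y_k\ge2l$, then $|\mathcal U\cup\mathcal U'|$ has mean $\lambda+by_k$ and variance at most its mean. By Chebyshev's inequality,

$$
\mathbb P_\theta\big(B_k(u)<\lambda+lb\big)\le\frac{4(\lambda+by_k)}{b^2y_k^2}\le\frac3l\le\frac{3\alpha}8.
$$

This proves (10), and shows that $\Delta\ge n_l/2$. Consequently

$$
\Delta\ge(cW)^r\,l^{-3r}e^{lr/2}\sqrt{\bar T_{u,i}}\ge cWu^{-2}(i+1)\sqrt{\bar T_{u,i}},
$$

where we used $\inf_ll^{-4}e^{l/2}>0$ and $r\le2^r$. This gives (9).

**Case 2: light indices carry at least half, and $\lambda\ge r/8$.** Now $\xi\ge8^{-r}$, so (12) gives $\sum_ky_k\ge(cW)^r\sqrt N$. Take $i=0$. Since $b\ge\max(1,\sqrt\lambda)$,

$$
\Delta\ge b\sum_ky_k\ge cW\max\big\{1,\sqrt{N\lambda}\big\}.
$$

As $\bar T_{u,0}=N\lambda$, both (9) and (10) hold.

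**Case 3: light indices carry at least half, and $\lambda<r/8$.** Here $b=r$ and

$$
\mathbb P(\mathrm{Bin}(p,q)\ge r)\le e^r\xi\le e^{-r}.
$$

Take $i=\lfloor\log(1/\xi)-r\rfloor\ge1$. The event $\{P_k(u)\le e^{-i}\}$ equals $\{B_k(u)\ge h\}$ for some $h\le r$, and its null probability is at most $1/e$. So $k$ contributes at least

$$
\mathbb P(|\mathcal U|<h)\,\mathbb P(|\mathcal U'|\ge r)\ge\tfrac12\,\mathbb P(|\mathcal U'|\ge r)
$$

to $\Delta$.

If $m_k\ge r$, form $r$ disjoint blocks of $\lfloor m_k/r\rfloor\ge m_k/(2r)$ assigned rows. The set $\mathcal U'$ meets all of them with probability at least $(1-e^{-y_k/2})^r$. For light $k$ this is at least $(cy_k)^r$. By (12),

$$
\Delta\ge(cW)^r\max\big\{1,\sqrt{N\xi}\big\}.
$$

Since $\bar T_{u,i}\le e^{r+1}N\xi$ and $i+1\lesssim ru^2$, both (9) and (10) follow. ∎

*Proof of Proposition A.2(a).* Let $r$ attain the minimum in (3). Write $D=D_r$, $S=S_r$ and $z=\min(\sqrt{2S},\tau)$. Then $f(\tau,\sqrt{2S})=(\tau+z)^2/2-z^2$, so Lemma B.1(3) gives

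$$
\max\{0,\ D-(\tau+z)^2/2\}\le2S-z^2. \tag{13}
$$

*First suppose $z\ge\eta\tau/4$.* Take $u=\lceil\tau+z\rceil\le2\tau+1$. Since $q\le e^{-u^2/2}$, (13) gives

$$
\max\{1,\sqrt{qe^D}\}\le e^{S-z^2/2}.
$$

For large $\tau$ we have $u-\mu\le z-\eta\tau/4$, and the right side lies in $[0,\tau]$. By Mills' ratio, for an absolute constant $c>0$,

$$
q'\ge\bar\Phi(z-\eta\tau/4)\ge\frac c{1+\tau}\,e^{\eta^2\tau^2/32}\,e^{-z^2/2}.
$$

Also $q\le e^{-z^2/2}$. So the first inequality in (11) holds with $W=c(1+\tau)^{-1}e^{\eta^2\tau^2/32}-1$. The second holds when $\tau^2\ge A\log(2\Lambda)$ and $A$ is large. Lemma A.3 applies.

*Now suppose $z<\eta\tau/4$.* Then $z=\sqrt{2S}$, and (13) gives $D\le(1+\eta/4)^2\tau^2/2$. Choose $\epsilon=\epsilon(\eta)\in(0,1)$ with

$$
(1-\epsilon)(1+\eta/2)^2\ge(1+\eta/4)^2+2\epsilon.
$$

Take $u=\lceil(1+\eta/2)\tau\rceil$ and $h=\lceil(1-\epsilon)r\rceil$. Some $k$ has $m_k\ge r$, and $q'\ge\Phi(\eta\tau/2-1)$. Apply Markov's inequality to the number of non-exceedances among $r$ of its rows. For large $\tau$ this gives

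$$
\mathbb P_\theta(B_k(u)<h)\le(1-q')/\epsilon\le\alpha/2.
$$

Since $(ep/h)^h$ increases in $h\le p$,

$$
\mathbb P(\mathrm{Bin}(p,q)\ge h)\le(ep/r)^rq^h\le e^r\binom pre^{-r(D+\epsilon\tau^2)}=M^{-1}e^{-r(\epsilon\tau^2-1)}.
$$

Take $i=\lfloor\log M+r(\epsilon\tau^2-1)\rfloor$, which is at least $2$ for large $\tau$. Then (10) holds and $\Delta\ge1/4$. Moreover $\bar T_{u,i}\le C_0e^{1-r(\epsilon\tau^2-1)}$, and $i+1\lesssim r\tau^2$ because $\log M\le rD$. So (9) holds, uniformly in $r$, when $\tau^2\ge A\log(2\Lambda)$ and $A$ is large. ∎

*Proof of Proposition A.2(b).* Take $u=1$. The derivative of $x\mapsto\mathbb P(|Z+x|>1)$ is $\sqrt{2/\pi}\,e^{-(1+x^2)/2}\sinh x$, so $d\gtrsim\min(\mu^2,1)$. At the minimizing $r$ we have $\Gamma\ge D_r-2S_r$, and hence

$$
e^{\Gamma/2+S_r}\ge e^{D_r/2}\ge\max\{1,\sqrt{qe^{D_r}}\}.
$$

Thus (11) holds for large $A$. ∎

*Proof of Theorem 2.1(2).* Use the vectors $v_t$, $t\in\mathcal T_\zeta$, of Lemma B.2, with $\zeta$ so small that $e^{-\zeta/2}(1+\eta)\ge1+\eta/2$. Then $\Lambda$ and $C_0$ depend only on $\eta$, and we may take $\mu=e^{-\zeta/2}\rho\ge\rho/2$. Apply Proposition A.2 with $\eta/2$ in place of $\eta$.

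Since $\rho^{*2}\ge\Gamma$, case (a) with $\tau=\rho^*$ proves the assertion with constant $1+\eta$.

Now let $\rho\ge C\rho^*$, and fix $c_1\in(0,1]$ with $A\Lambda^{3/2}c_1^2\le1$. If $\rho^*\ge c_1$, case (a) applies with $\tau=C\rho^*/4$ for large $C$. If $\rho^*<c_1$, then $e^{\Gamma/2}\le\rho^{*2}$, and case (b) applies for large $C$. ∎

### A.3 Proofs of Theorem 2.2 and Proposition 2.3

*Proof of Theorem 2.2.* For equal groups, uniformly in $r\le m$,

$$
D_r=\frac{\log M}r+\log\frac pr+O(1),\qquad S_r=\frac{\log K}r+\log\frac mr+O(1). \tag{14}
$$

By Lemma B.1(1) and the uniform continuity of $I$ on compact sets,

$$
I(D_r,S_r)\ge I(D_r+\log r,S_r+\log r)=\Big\{I\Big(1+\frac ar,\sigma+\frac\kappa r\Big)+o(1)\Big\}\log p,
$$

uniformly in $r$. For each fixed $r$, the right side is also the asymptotic value of the left side. Hence $\Gamma/\log p\to Q^*>0$, and Theorem 2.1 applies with arbitrarily small $\alpha$ and $\eta$. ∎

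*Proof of Proposition 2.3.* Put $F(x)=I(1+ax,\sigma+\kappa x)$, so that $Q^*=\inf_rF(1/r)$. By (15) below, $F$ is the supremum of the lines

$$
x\mapsto2(1-\gamma)\{1-\sigma/\gamma+(a-\kappa/\gamma)x\},\qquad0<\gamma\le1/2.
$$

In part 1, all slopes are nonpositive, so $r=1$ is a minimizer.

In part 2, $F$ is increasing if $\kappa=0$. Otherwise the line with $\gamma=\min(\sqrt\sigma,1/2)$ touches $F$ at $0$ and has nonnegative slope. In both cases $Q^*=F(0)$.

In part 3, the line with $\gamma=\kappa/a$ is horizontal. It touches $F$ exactly where $(\sigma+\kappa x)/(1+ax)=\gamma^2$, that is, at $x=1/r^*$. The convex function $F$ is therefore strictly decreasing on $[0,1/r^*]$ and strictly increasing afterwards. All the assertions follow. ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.2.* Let $\Gamma_0=\min_r(D_r-2S_r)$. By Lemma B.1(2), $\Gamma=\Gamma_0$ if $\Gamma_0\le0$, and $\Gamma_0\le\Gamma\le2\Gamma_0$ otherwise. So $\rho^{*2}\asymp\log(1+e^{\Gamma_0/2})$. With $H_0=\log(M/K^2)$, (14) gives

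$$
\Gamma_0=\log\frac p{m^2}+\min_{r\le m}\Big(\log r+\frac{H_0}r\Big)+O(1).
$$

If $H_0\le m$, the minimum is $\log H+O(1)$. It is attained at $r=1$ when $H_0\le1$, and next to $H_0$ otherwise. Thus $\rho^{*2}\asymp\log(1+\sqrt{pH}/m)$. This dominates $H/m$ up to a constant, because $H\le2m\le2p$.

If $H_0>m$, the minimum is at $r=m$, and $\rho^{*2}\asymp\log(p/m)+H/m$. Since $H>m$, this also has the stated order. ∎

*Proof of Corollary 3.1.* Here $\log M=p^{a+o(1)}$, and the first case follows from Corollary 3.2. Note that $S_r\le\log s\le\log p$ for all $r$.

In the second case, let $r_0=\log M/\log^2p$. For $r<r_0$, we have $I(D_r,S_r)\ge\log^2p-2\log p$. For $r\ge r_0$, we have $D_r\ge\log(p/r)$ and $S_r\le\log(m/r)+O(1)$. By Lemma B.1(1),

$$
I(D_r,S_r)\ge I\Big(\log\frac p{r_0},\ \log\frac m{r_0}+O(1)\Big)\sim I(1-a,1-a-\beta')\log p.
$$

By (14), this value is attained asymptotically at $r=\lceil\log M\rceil\le m$.

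In the third case, $D_r\ge m^{-1}\log M$ for all $r\le m$, with asymptotic equality at $r=m$. This quantity is of larger order than $\log p$, so $\Gamma\sim2m^{-1}\log M$. ∎

### A.5 Proof of Theorem 3.3

For the lower bound, the $n$ vectors $v_J$ with $|J|=1$ have a Gram matrix of norm $n/(n-1)\to1$. Apply Proposition A.1(a) with $N=M=n$.

For the upper bound, note that replacing $J$ by its complement only changes the sign of $v_J$. So we may regard each segment as an arc of $\mathbb Z/n\mathbb Z$ of length at most $n/2$.

Fix $\epsilon\in(0,1/6)$. For each $\ell=1,2,4,\dots$ with $\ell\le n/2$, take the arcs whose starting point in $\{0,\dots,n-1\}$ and whose length are multiples of $\lceil\epsilon\ell\rceil$, with positive length at most $\min(2\ell,n/2)$. There are at most $4n/(\epsilon^2\ell)$ arcs at scale $\ell$, so $N\le8n/\epsilon^2$.

Let $J$ be an arc of length in $[\ell,2\ell)$. Rounding its start and its length down gives a selected arc $J'$ with $|J\triangle J'|\le3\epsilon\ell$. The centered indicator of $J$ has squared norm at least $|J|/2$. Hence $\langle v_J,v_{J'}\rangle^2\ge1-6\epsilon$.

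Each point lies in at most $8/\epsilon^2$ selected arcs of one scale. By the Cauchy–Schwarz inequality, the Gram matrix of that scale has norm at most $16/\epsilon^2$. Summing over scales, we may take $\Lambda=16\epsilon^{-2}\log_2n$. Then $\log(2\Lambda)=o(\Gamma)$, and Proposition A.2(a) applies with $\tau=\sqrt\Gamma$ and $\eta/2$, once $\epsilon$ is small.

For the last assertion, the calculation in Section A.3 used only $\log M\sim a\log p$. It gives $\Gamma\sim Q^*\log p$, which is of larger order than $\log\log n$. ∎

## B Technical Lemmas

**Lemma B.1.** *For $D,S\ge0$,*

$$
I(D,S)=\sup_{0<\gamma\le1/2}2(1-\gamma)(D-S/\gamma). \tag{15}
$$

*Moreover, writing $I=I(D,S)$:*

1. *$I$ is continuous, convex, positively homogeneous, strictly increasing in $D$ and strictly decreasing in $S$. Also $I(D+y,S+y)\le I(D,S)$ for $y\ge0$.*
2. *$\min(I,I/2)\le D-2S\le I$.*
3. *For $\tau\ge0$, the difference $f(\tau,\sqrt{2S})-(D-2S)$ has the same sign as $\tau^2-I$.*

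*Proof.* The function in (15) equals $2(D+S-\gamma D-S/\gamma)$. For $D,S>0$, its unique maximizer is $\min(\sqrt{S/D},1/2)$, which gives (1). The cases $DS=0$ are immediate.

Part 1 follows from (1) and (15), using $1-1/\gamma<0$ for the last claim.

Part 2 is trivial when $4S\ge D$. When $4S<D$,

$$
I-(D-2S)=(\sqrt D-2\sqrt S)^2\ge0,\qquad2(D-2S)-I=4\sqrt{DS}-6S\ge0.
$$

For part 3, $f(\cdot,z)$ is nonnegative and strictly increasing. If $I\ge0$, substitution in each case of (1) gives $f(\sqrt I,\sqrt{2S})=D-2S$. If $I<0$, then $D-2S=I$ and both differences are positive. ∎

**Lemma B.2.** *Let $x_t=\log(t/(n-t))$. For $\zeta>0$, let $\mathcal T_\zeta\subseteq[n-1]$ be a maximal set on which the $x_t$ are at least $\zeta$ apart. Then:*

1. *For every $t\in[n-1]$, some $t'\in\mathcal T_\zeta$ has $\langle v_t,v_{t'}\rangle\ge e^{-\zeta/2}$.*
2. *The Gram matrix of $(v_t)_{t\in\mathcal T_\zeta}$ has norm at most $\coth(\zeta/4)$.*
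3. *The ratio $|\mathcal T_\zeta|/\log(2n)$ lies between two positive constants that depend only on $\zeta$.*

*Proof.* For $t\le t'$, direct calculation gives

$$
\langle v_t,v_{t'}\rangle=\sqrt{\frac{t(n-t')}{t'(n-t)}}=e^{-|x_t-x_{t'}|/2}.
$$

Part 1 follows from maximality. Each row sum of the Gram matrix is at most $1+2\sum_{l\ge1}e^{-l\zeta/2}=\coth(\zeta/4)$, which gives part 2. The $x_t$ run from $-\log(n-1)$ to $\log(n-1)$ in steps of at most $\log4$. Therefore

$$
\max\Big\{1,\frac{\log(n-1)}{\zeta+\log2}\Big\}\le|\mathcal T_\zeta|\le1+\frac{2\log(n-1)}\zeta,
$$

which gives part 3. ∎

The last lemma is a known form of Gebelein's inequality; see Veraar (2009). We include the short proof.

**Lemma B.3.** *Let $w_1,\dots,w_N\in\mathbb R^n$ be unit vectors whose Gram matrix $\Sigma$ has norm at most $\Lambda$. For bounded measurable $f_k:\mathbb R^p\to\mathbb R$,*

$$
\mathrm{Var}\Big(\sum_kf_k(Ew_k)\Big)\le\Lambda\sum_k\mathrm{Var}\,f_k(Ew_k).
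$$

*Proof.* Expand each $f_k$ in the orthonormal Hermite basis, with coefficients $\hat f_k(\nu)$. By Mehler's formula, the left side equals

$$
\sum_{\nu\ne0}\sum_{k,l}\hat f_k(\nu)\hat f_l(\nu)\,\Sigma_{kl}^{|\nu|}.
$$

Write $\circ$ for the entrywise product. For $d\ge1$, the matrix $\Lambda I_N-\Sigma^{\circ d}=(\Lambda I_N-\Sigma)\circ\Sigma^{\circ(d-1)}$ is positive semidefinite by the Schur product theorem. So the inner sum is at most $\Lambda\sum_k\hat f_k(\nu)^2$. Summing over $\nu$ completes the proof. ∎
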